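# Complexity and failure of QP-free descent algorithms for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

QP-free algorithms replace conic subproblems by linear equations. We ask what this costs for problems with an $m\times m$ matrix inequality and no equality constraints.

We first give a new rule for deflecting the search direction. The resulting algorithm uses first derivatives and curvature bounds, stays strictly feasible, and decreases the objective at every step. Suppose that the derivatives are Lipschitz continuous and the initial level set is bounded. Under Robinson's constraint qualification, the algorithm finds an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ iterations. On convex problems it needs $O(LD^2/\varepsilon+\sqrt m\log(1/\varepsilon))$ iterations, plus a start-up term independent of $\varepsilon$. Here $L$ bounds the curvature of the Lagrangian and $D$ is the diameter of the level set. This is the sum of the bounds for the projected gradient method and for a single interior point solve.

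We then study the algorithm of Li, Yang and Jian with an affine constraint, the identity as multiplier estimate, uniformly positive definite and bounded Hessian estimates, and descent parameter $\xi\ge 1/2$. A nondegenerate accumulation point is a KKT point if the trace of its multiplier is below $4(1-\xi)/\xi$. The constant is sharp: above it, there are linear semidefinite programs on which an open set of starting points leads to a non-optimal limit.

**MSC:** Primary 90C22; secondary 90C30, 90C51, 90C60

**Keywords:** nonlinear semidefinite programming; QP-free algorithm; KKT conditions; iteration complexity; counterexample

## 1 Introduction

This paper concerns the nonlinear semidefinite program (NLSDP)

$$\min f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $\mathcal A:\mathbb R^n\to\mathcal S^m$ are continuously differentiable and $\mathcal S^m$ is the space of real symmetric matrices of order $m$. In applications such as structural design, one often wants every iterate to be feasible and better than the previous one.

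Several classes of methods are available. Correa and Ramírez [7] and Yamakawa and Okuno [19] studied sequential SDP methods. Kočvara and Stingl [14] developed an augmented Lagrangian code, and Yamashita *et al.* [20] a primal-dual interior point method. Feng *et al.* [10] and Bao *et al.* [4] recently obtained fast local convergence of Newton-type methods under weakened regularity conditions.

QP-free descent methods go back to Panier *et al.* [18] and Herskovits [12]. One linear system gives a descent direction, and a second right-hand side deflects it into the feasible set. Aroztegui *et al.* [2] and Li, Yang and Jian [15] carried this construction over to matrix constraints. The convergence theorem in [15] gives no rate, and it allows accumulation points whose multiplier is not positive semidefinite. This leaves two questions. Can such a method match the iteration bounds of methods that solve a conic subproblem at every step? Do the spurious limit points actually occur?

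For the first question we propose Algorithm B. Under the smoothness and boundedness assumptions of Sections 3 and 4, it has the following iteration bounds, up to absolute constants.

| Problem | Iterations |
|---|---|
| Nonconvex, uniform Robinson condition | $\Delta_\phi+\Delta_f(L\varepsilon^{-2}+m\varepsilon^{-1})$ |
| Convex | $\Delta_\phi+m+\sqrt m\log(2\Delta_f/\varepsilon)+LD^2/\varepsilon$ |
| Convex, $f$ strongly convex with modulus $\mu$, $\kappa=L/\mu$ | $\Delta_\phi+m+(\sqrt{m(1+\kappa)}+\kappa)\log(2\Delta_f/\varepsilon)$ |
| Linear | $\Delta_\phi+\sqrt m\log(2\Delta_f/\varepsilon)$ |

Here $\Delta_f$ and $\Delta_\phi$ are the initial gaps in the objective and the logarithmic barrier, and $L$ combines the curvature bounds with a multiplier bound. The accuracy $\varepsilon$ refers to the KKT residual in the first row and to the objective gap in the others. The algorithm is not told $\varepsilon$, $D$, $\mu$, or whether the problem is convex.

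For the projected gradient method, the familiar bounds count projections, each of which is a semidefinite program. In the first two rows, the cost of the matrix constraint is added to these bounds instead of multiplying them.

The closest complexity results we know concern barrier methods. Haeser *et al.* [11] and Dvurechensky and Staudigl [9] obtained $O(\varepsilon^{-2})$ bounds for linear and linear conic constraints. Hinder and Ye [13] used second derivatives to find approximate Fritz John points under nonconvex scalar constraints in $O(\varepsilon^{-7/4})$ iterations. Arahata *et al.* [1] bounded the work on barrier subproblems of NLSDP. We know of no earlier descent method for (1.1) with the bounds in the table.

Several ingredients are known. The Newton decrement and the multiplier estimate are standard [8, 17]. The quadratic minorant of the constraint follows [3]. Charging centering steps to the barrier is an idea of Barnes *et al.* [5].

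For the second question we find the exact threshold stated in the abstract (Theorems 5.1 and 5.2). For the parameters used in [15], it equals $4$. The closest earlier negative result we know is Muramatsu's counterexample for the affine scaling algorithm [16].

Section 2 fixes notation. Section 3 states Algorithm B, and Section 4 proves its convergence and complexity. Section 5 treats the algorithm of [15], and Section 6 lists what remains open.

## 2 Preliminaries

For symmetric matrices, write $\langle P,Q\rangle=\operatorname{Tr}(PQ)$ and $P\circ Q=\frac12(PQ+QP)$. Norms are Euclidean or Frobenius. Put $X(x)=-\mathcal A(x)$. Let $J(x)$ be the derivative of $X$ at $x$, let $J(x)^*$ be its adjoint, and set

$$r(x,\Lambda)=\nabla f(x)-J(x)^*\Lambda .$$

We omit the argument $x$ when it is clear.

**Definition 2.1** A feasible point $x$ is

- *stationary* if $r(x,\Lambda)=0$ and $X\Lambda=0$ for some $\Lambda\in\mathcal S^m$, and a *KKT point* if this holds with $\Lambda\succeq0$;
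- an *$\varepsilon$-KKT point* if $\|r(x,\Lambda)\|\le\varepsilon$ and $\langle\Lambda,X\rangle\le\varepsilon$ for some $\Lambda\succeq0$;
- a *Fritz John point* if $\lambda_0\nabla f=J^*\Lambda$ and $\langle\Lambda,X\rangle=0$ for some $\lambda_0\ge0$ and $\Lambda\succeq0$, not both zero.

**Definition 2.2** A feasible point satisfies *Robinson's condition* if $X+Jp\succ0$ for some $p$. It is *nondegenerate* if $J^*\Lambda=0$ and $X\circ\Lambda=0$ imply $\Lambda=0$.

Robinson's condition excludes $\lambda_0=0$, so it makes a Fritz John point a KKT point. Nondegeneracy is the rank condition assumed in [15].

Both algorithms in this paper obtain their directions from the linear system

$$Hd-J^*\Lambda=-\nabla f,\qquad \bar\Lambda\circ(Jd)+X\circ\Lambda=R. \tag{2.1}$$

Here $\bar\Lambda\succ0$ is a multiplier estimate that commutes with $X$. The right-hand side $R$ determines the deflection.

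**Lemma 2.1** *If $Y\in\mathcal S^m$ and $\|Y\|\le s<1$, then*

$$\operatorname{Tr}Y-\log\det(I+Y)\le\frac{\|Y\|^2}{2(1-s)}.$$

*If $P,Q\succ0$, then $\langle P,Q\rangle\ge m+\log\det P+\log\det Q$.*

*Proof* Apply the scalar versions to the eigenvalues of $Y$ and of $P^{1/2}QP^{1/2}$. ∎

## 3 The algorithm

Let $x^0$ be strictly feasible, and define

$$\mathcal L=\{x:X(x)\succ0,\ f(x)\le f(x^0)\},\qquad \phi(x)=-\log\det X(x).$$

We assume the following throughout Sections 3 and 4.

**A1** There are $L_0,L_1\ge0$ such that, for all $x\in\mathcal L$ and $p\in\mathbb R^n$,

$$f(x+p)\le f(x)+\nabla f(x)^Tp+\tfrac12L_0\|p\|^2,\qquad X(x+p)\succeq X(x)+J(x)p-\tfrac12L_1\|p\|^2I .$$

If $L_0=L_1=0$, then $J(x)$ is injective.

**A2** The numbers $f_*=\inf_{\mathcal L}f$ and $\phi_*=\inf_{\mathcal L}\phi$ are finite.

A1 holds when the derivatives are Lipschitz continuous, and A2 holds when $\mathcal L$ is bounded. Put $\Delta_f=f(x^0)-f_*$ and $\Delta_\phi=\phi(x^0)-\phi_*$.

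For $x\in\mathcal L$ and $\eta>0$, consider (2.1) with

$$\bar\Lambda=\eta X^{-1},\qquad H=(L_0+\eta L_1\operatorname{Tr}X^{-1})I,\qquad R=\eta I .$$

Define the symmetric matrix $B$ by $p^TBp=\|X^{-1/2}(Jp)X^{-1/2}\|^2$, and note that $\nabla\phi=-J^*X^{-1}$. Substitution shows that the solution is given by

$$(H+\eta B)d=-\nabla f-\eta\nabla\phi,\qquad \Lambda=\eta X^{-1/2}(I-E)X^{-1/2}, \tag{3.1}$$

where $E=X^{-1/2}(Jd)X^{-1/2}$. Define $\delta\ge0$, $\psi$ and $\chi$ by

$$\delta^2=\frac{d^THd}{\eta}+\|E\|^2,\qquad \psi=-\frac{\nabla f^Td}{\eta},\qquad \chi(\eta)=\min\{\tfrac43\psi,\ \delta^2\}.$$

Multiplying (3.1) by $d^T/\eta$ gives

$$\nabla\phi^Td=-\operatorname{Tr}E=\psi-\delta^2. \tag{3.2}$$

The classical rule keeps a fixed fraction of the undeflected descent. We instead keep $\chi$ nearly constant. When $\delta$ is large, we therefore ask only for a slope of order $\eta$, and the rest of the step moves away from the boundary.

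**Algorithm B**

*Parameters.* $L_0,L_1$ as in A1.

*Initialization.* Choose $x^0$ with $X(x^0)\succ0$ and set $k=0$.

*Step 1.* If $\nabla f(x^k)=0$, stop: $x^k$ is a KKT point.

*Step 2.* Find $\eta_k>0$ with $\frac1{20}\le\chi(\eta_k)\le\frac1{16}$. Let $d^k,\Lambda^k,\delta_k$ be the corresponding quantities.

*Step 3.* If $\delta_k\le\frac14$, set $t_k=1$ (a *full step*). Otherwise set $t_k=1/(64\delta_k^2)$ (a *centering step*).

*Step 4.* Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

**Lemma 3.1** *If $\nabla f(x^k)\ne0$, then Step 2 can be completed by bisection.*

*Proof* Let $\|\cdot\|_\eta$ be the norm defined by $(H/\eta+B)^{-1}$, and put $a(\eta)=\|\nabla f/\eta\|_\eta$. Since $|\nabla\phi^Tp|\le\sqrt{m\,p^TBp}$, we have $\|\nabla\phi\|_\eta\le\sqrt m$. Hence

$$|\psi-a^2|\le\sqrt m\,a,\qquad \delta\ge a-\sqrt m.$$

Moreover, $a^2=\nabla f^T(\eta H+\eta^2B)^{-1}\nabla f$ tends to $\infty$ as $\eta\to0$ and to $0$ as $\eta\to\infty$. Thus the continuous function $\chi$ exceeds $\frac1{16}$ for small $\eta$ and is below $\frac1{20}$ for large $\eta$. ∎

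Once $B$ has been formed and diagonalized, each trial value of $\eta$ costs $O(n)$ operations. An iteration therefore needs one evaluation of first derivatives, the inverse of $X$, one eigenvalue decomposition of order $n$, and a scalar search.

Write $\Delta_k=f(x^k)-f(x^{k+1})$ and $p^k=x^{k+1}-x^k$.

**Lemma 3.2** *Every iteration gives $x^{k+1}\in\mathcal L$, $\Delta_k>0$, and*

$$L_0\|p^k\|^2\le10\Delta_k,\qquad L_1\operatorname{Tr}(X(x^k)^{-1})\|p^k\|^2\le1. \tag{3.3}$$

*A full step satisfies*

$$\Delta_k\ge\frac{\eta_k}{160},\qquad \phi(x^{k+1})-\phi(x^k)\le\frac{\Delta_k}{\eta_k}-\frac1{60}. \tag{3.4}$$

*A centering step satisfies $\phi(x^{k+1})-\phi(x^k)\le-\frac1{600}$.*

*Proof* We drop the index $k$ where possible. Put $s=t\delta\le\frac14$, and split $s^2=a_0+a_1+e^2$ with

$$a_0=L_0\|p\|^2/\eta,\qquad a_1=L_1\operatorname{Tr}(X^{-1})\|p\|^2,\qquad e=t\|E\|.$$

This proves the second inequality in (3.3). By A1,

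$$\Delta_k/\eta\ge t\psi-a_0/2, \tag{3.5}$$

and $X(x^{k+1})\succeq X^{1/2}(I+Y)X^{1/2}$ with $Y=tE-\frac12L_1\|p\|^2X^{-1}$. We have

$$\|Y\|\le e+\tfrac12a_1\le e+\tfrac12(s^2-e^2)\le s,\qquad \|Y\|^2\le e^2+a_1s .$$

Thus $x^{k+1}$ is strictly feasible. Lemma 2.1 and (3.2) give

$$\phi(x^{k+1})-\phi(x^k)\le t(\psi-\delta^2)+\frac{a_1}2+\frac{e^2+a_1s}{2(1-s)}=t(\psi-\delta^2)+\frac{s^2-a_0}{2(1-s)}. \tag{3.6}$$

*Full step.* Here $\psi\ge\frac3{80}$ and $\frac1{20}\le\delta^2\le\frac1{16}$. By (3.5),

$$\Delta_k/\eta\ge\tfrac3{80}-\tfrac1{32}=\tfrac1{160}\ge a_0/10.$$

Subtracting (3.5) from (3.6) gives

$$\phi(x^{k+1})-\phi(x^k)-\Delta_k/\eta\le-\delta^2+\tfrac23(\delta^2-a_0)+\tfrac12a_0\le-\tfrac1{60}.$$

*Centering step.* Here $\frac3{80}\le\psi\le\frac3{64}<\frac34\delta^2$, $s^2=t/64$ and $s<\frac1{16}$. By (3.5),

$$\Delta_k/\eta\ge t(\tfrac3{80}-\tfrac1{128})\ge t/64\ge a_0.$$

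By (3.6), $\phi$ changes by at most $-\frac1{256}+\frac1{480}<-\frac1{600}$. ∎

**Lemma 3.3** *At a full step, $\Lambda^k\succ0$, and $r^k=r(x^k,\Lambda^k)$ satisfies*

$$\langle\Lambda^k,X(x^k)\rangle\le\tfrac54m\eta_k,\qquad \|r^k\|^2\le\tfrac1{12}\eta_k(L_0+L_1\operatorname{Tr}\Lambda^k). \tag{3.7}$$

*Proof* Since $\|E\|\le\frac14$, (3.1) gives $\frac34\eta X^{-1}\preceq\Lambda\preceq\frac54\eta X^{-1}$. Also $r=-Hd$ and $d^THd\le\eta/16$. Hence $\|r\|^2\le\frac1{16}\eta(L_0+\eta L_1\operatorname{Tr}X^{-1})$, and both inequalities follow. ∎

## 4 Global convergence

Let $\mathcal F$ be the set of indices of full steps. Summing the changes of $\phi$ in Lemma 3.2 gives the inequality behind all our bounds.

**Lemma 4.1** *For every iterate $x^k$,*

$$\frac k{600}\le\phi(x^0)-\phi(x^k)+\sum_{j\in\mathcal F,\ j<k}\frac{\Delta_j}{\eta_j}. \tag{4.1}$$

**Theorem 4.1** *Suppose that A1 and A2 hold and that Algorithm B is run with $L_0,L_1>0$. Then every accumulation point is a Fritz John point. It is a KKT point if it satisfies Robinson's condition.*

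*Proof* Let $\bar x$ be an accumulation point. Since $\sum\Delta_k\le\Delta_f$, (3.4) shows that $\eta_k\to0$ along $\mathcal F$. If iterates with indices in $\mathcal F$ accumulate at $\bar x$, divide $(1,\Lambda^k)$ by $1+\operatorname{Tr}\Lambda^k$ and pass to a limit in (3.7). This gives Fritz John multipliers.

Otherwise, there is a ball around $\bar x$ in which all late iterates take centering steps. Consider consecutive late iterates $x^{k_0},\dots,x^{k_1}$ in this ball. For $k_0\le k\le k_1$, Lemma 3.2 gives $\phi(x^k)\ge\phi_*+(k_1-k)/600$. Since $\operatorname{Tr}X^{-1}\ge\exp(\phi/m)$, (3.3) yields

$$\|x^{k_1+1}-x^{k_0}\|\le\sum_{i\ge0}\min\Big\{\sup_{k\ge k_0}\|p^k\|,\ L_1^{-1/2}\exp\Big(-\frac{\phi_*+i/600}{2m}\Big)\Big\}.$$

By (3.3), $p^k\to0$, so the right-hand side tends to zero as $k_0\to\infty$. If $k_0$ is large and $x^{k_0}$ is close to $\bar x$, the iterates therefore never leave the ball. Then $\phi(x^k)\to-\infty$, contrary to A2. ∎

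For a bound on the KKT residual we use a uniform version of Robinson's condition.

**A3** There are $G,\sigma>0$ such that every $x\in\mathcal L$ satisfies $\|\nabla f(x)\|\le G$ and $X(x)+J(x)p\succeq\sigma I$ for some $p$ with $\|p\|\le1$.

By compactness, A3 holds if $\mathcal L$ is bounded and Robinson's condition holds on its closure.

**Theorem 4.2** *Suppose that A1–A3 hold. Let $L=L_0+L_1(G+2)/\sigma$ and $0<\varepsilon\le1$. Then Algorithm B finds an $\varepsilon$-KKT point within*

$$1+600\big(\Delta_\phi+\Delta_f\max\{L\varepsilon^{-2},\,2m\varepsilon^{-1}\}\big)$$

*iterations.*

*Proof* By (4.1), within this many iterations the algorithm stops or takes a full step with $L\eta_k\le\varepsilon^2$ and $2m\eta_k\le\varepsilon$. At this step put $y=\max\{1,\sigma\operatorname{Tr}\Lambda^k/(G+2)\}$. Then (3.7) gives $\langle\Lambda^k,X\rangle\le\varepsilon$ and $\|r^k\|\le\varepsilon\sqrt y$. With $p$ from A3,

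$$\sigma\operatorname{Tr}\Lambda^k\le\langle\Lambda^k,X\rangle+(\nabla f-r^k)^Tp\le1+G+\sqrt y .$$

This is impossible if $y>1$. Hence $\|r^k\|\le\varepsilon$. ∎

**Remark 4.1** No first-order method can improve the order $L\Delta_f\varepsilon^{-2}$ uniformly in the dimension, even without constraints [6].

We turn to convex problems.

**A4** The function $f$ is convex, with modulus of strong convexity $\mu\ge0$, and $X$ is concave in the semidefinite order. The set $\mathcal L$ has diameter $D<\infty$ and contains a point $\hat x$ with $X(\hat x)\succeq\sigma I$, where $\sigma>0$.

Under A4, $\phi$ is convex, and the closure of $\mathcal L$ contains an optimal solution $x^*$ with value $f_*$. We may assume $\Delta_f>0$. In the rest of this section, put

$$L=L_0+2L_1\Delta_f/\sigma,\qquad g_k=f(x^k)-f_* .$$

Call a full step *regular* if $\|r^k\|^2\le L\eta_k/12$.

**Lemma 4.2** *Suppose that A1, A2 and A4 hold.*

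(1) *The full steps that are not regular contribute at most $5m+LD^2/\Delta_f$ to the sum in (4.1). There are none if $L_1=0$.*

(2) *At a regular step, every $x'\in\mathcal L$ satisfies*

$$\frac{f(x^k)-f(x')}{\eta_k}\le\phi(x')-\phi(x^k)+K_k, \tag{4.2}$$

*where $K_k=1+\sqrt{mLD^2/g_k}+LD^2/g_k$. If $\mu>0$, one may take $K_k=1+L/\mu$ instead.*

*Proof* At a full step the Lagrangian $f-\langle\Lambda^k,X(\cdot)\rangle$ is convex. Hence

$$f(x^k)-f(x')\le\langle\Lambda^k,X(x^k)-X(x')\rangle+(r^k)^T(x^k-x')-\tfrac\mu2\|x^k-x'\|^2. \tag{4.3}$$

(1) Suppose that $5m\eta_k\le\Delta_f$ and $LD^2\eta_k\le\Delta_f^2$, and put $y=\sigma\operatorname{Tr}\Lambda^k/(2\Delta_f)$. If $y>1$, then (3.7) and (4.3) with $x'=\hat x$ give $2y\le1+\frac14+\sqrt{y/12}$, which is false. So $y\le1$, and the step is regular by (3.7).

All remaining full steps have $1/\eta_k\le5m/\Delta_f+LD^2/\Delta_f^2$, and $\sum\Delta_k\le\Delta_f$. This proves the bound. The statement for $L_1=0$ follows directly from (3.7).

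(2) By (3.1) and Lemma 2.1,

$$\frac{\langle\Lambda^k,X(x^k)-X(x')\rangle}{\eta_k}\le\phi(x')-\phi(x^k)-\operatorname{Tr}E-\log\det(I-E)\le\phi(x')-\phi(x^k)+1 .$$

It remains to bound the last two terms of (4.3), divided by $\eta_k$. If $\mu>0$, they are at most $\|r^k\|^2/(2\mu\eta_k)\le L/\mu$.

In general, they are at most $D\sqrt{L/(12\eta_k)}$. Taking $x'=x^*$ in (4.3) gives

$$g_k\le\tfrac54m\eta_k+D\sqrt{L\eta_k/12}.$$

One of these two terms is at least $g_k/2$. Accordingly, $D\sqrt{L/(12\eta_k)}$ is at most $\sqrt{mLD^2/g_k}$ or at most $LD^2/g_k$. ∎

**Theorem 4.3** *Suppose that A1, A2 and A4 hold, and let $0<\varepsilon<\Delta_f$. Put $\Delta'=\Delta_\phi$ if $L_1=0$, and $\Delta'=\Delta_\phi+m$ otherwise. Then Algorithm B reaches $f(x^k)-f_*\le\varepsilon$ within*

$$O\Big(\Delta'+\sqrt m\log\frac{2\Delta_f}\varepsilon+m^{3/4}\Big(\frac{LD^2}\varepsilon\Big)^{1/4}+\frac{LD^2}\varepsilon\Big) \tag{4.4}$$

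*iterations. If $\mu>0$ and $\kappa=L/\mu$, it also does so within*

$$O\Big(\Delta'+\big(\sqrt{m(1+\kappa)}+\kappa\big)\log\frac{2\Delta_f}\varepsilon\Big) \tag{4.5}$$

*iterations. The implied constants are absolute.*

*Proof* We show that most of the sum in (4.1) is cancelled by the unavoidable growth of $\phi$. For $y\ge0$, define

$$g(y)=\Delta_fe^{-y},\qquad \Xi(y)=\inf\{\phi(x):x\in\mathcal L,\ f(x)-f_*\le g(y)\}.$$

Then $\Xi$ is nondecreasing and $\Xi(0)=\phi_*$. For $x\in\mathcal L$ and $a\ge0$, the point $x'=x^*+e^{-a}(x-x^*)$ satisfies $f(x')-f_*\le e^{-a}(f(x)-f_*)$ and $X(x')\succeq e^{-a}X(x)$. Hence

$$\Xi(y+a)\le\Xi(y)+ma. \tag{4.6}$$

Fix $k$ with $g_k>\varepsilon$, and put $y_j=\log(\Delta_f/g_j)$ for $j\le k$. Define $w(y)=g(y)/\eta_j$ on $[y_j,y_{j+1})$ if step $j$ is regular, and $w(y)=0$ elsewhere. The regular steps contribute exactly $\int_0^{y_k}w(y)\,dy$ to (4.1).

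Let step $j$ be regular and let $y\in[y_j,y_{j+1})$. Choose $\lambda\in[0,1]$ with $g_j-\lambda\Delta_j=g(y)$. By convexity and (3.4), the point $x^j+\lambda p^j$ shows that

$$\Xi(y)\le\phi(x^j)+\frac{g_j-g(y)}{\eta_j}.$$

On the other hand, (4.2) gives

$$\frac{g_j-g(y+a)}{\eta_j}\le\Xi(y+a)-\phi(x^j)+K_j .$$

Adding these inequalities, we obtain

$$(1-e^{-a})\,w(y)\le\Xi(y+a)-\Xi(y)+K_j. \tag{4.7}$$

Let $[y',y'']\subset[0,y_k]$ have length at most one, and let $K\ge1$ bound $K_j$ for all regular steps meeting this interval. Then (4.7) holds throughout the interval with $K$ in place of $K_j$, since it is trivial where $w=0$. Monotonicity and (4.6) give

$$\int_{y'}^{y''}\big(\Xi(y+a)-\Xi(y)\big)\,dy\le a\big(\Xi(y'')-\Xi(y')+ma\big).$$

Take $a=\min\{1,\sqrt{K/m}\}$. Using $a/(1-e^{-a})\le1+a$ and $\Xi(y'')-\Xi(y')\le m$, we find

$$\int_{y'}^{y''}w(y)\,dy-\big(\Xi(y'')-\Xi(y')\big)\le3am+\frac{2K}a\le5\sqrt{mK}+2K. \tag{4.8}$$

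Cover $[0,y_k]$ by the intervals $[y_k-i-1,y_k-i]\cap[0,y_k]$, $0\le i\le\lfloor y_k\rfloor$, and let $K^{(i)}$ be the corresponding bounds. We have $\phi(x^k)\ge\Xi(y_k)$ and $\phi(x^0)=\Xi(0)+\Delta_\phi$. Summing (4.8) and inserting the result in (4.1) therefore gives

$$\frac k{600}\le\Delta_\phi+\Sigma+\sum_i\Big(5\sqrt{mK^{(i)}}+2K^{(i)}\Big),$$

where $\Sigma$ is the contribution bounded in Lemma 4.2(1).

With $\kappa_i=e^{-i}LD^2/\varepsilon$, we may take $K^{(i)}=1+\sqrt{m\kappa_i}+\kappa_i$. The $i$th summand is then $O(\sqrt m+m^{3/4}\kappa_i^{1/4}+\kappa_i)$. Since $y_k<\log(\Delta_f/\varepsilon)$, summation proves (4.4).

If $\mu>0$, take $K^{(i)}=1+\kappa$. Strong convexity gives $D^2\le8\Delta_f/\mu$, so $LD^2/\Delta_f\le8\kappa$. This proves (4.5). ∎

The third term in (4.4) is at most $m+LD^2/\varepsilon$, which gives the bound in the introduction. For a linear semidefinite program with $\mathcal L$ bounded, $J$ is injective and we may take $L_0=L_1=0$.

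**Corollary 4.1** *On a linear semidefinite program with $\mathcal L$ bounded, Algorithm B with $L_0=L_1=0$ reaches an objective gap $\varepsilon\in(0,\Delta_f)$ in $O(\Delta_\phi+\sqrt m\log(2\Delta_f/\varepsilon))$ iterations.*

## 5 The classical deflection rule

In this section $\mathcal A$ is affine, $f$ is twice continuously differentiable, $\xi\in[\frac12,1)$, $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$. We study Algorithm A of [15] without equality constraints. We start it with $\bar\Lambda_0=I$, as in the experiments of that paper. Its updating rule then keeps $\bar\Lambda_k=I$.

Let $(d,\Lambda)$ solve (2.1) with $\bar\Lambda=I$, $H=H_k$ and $R=\rho I$. Let $(d^0,\Lambda^0)$ be the solution for $\rho=0$. Put $\pi=-\nabla f^Td^0$ and $\tau=\operatorname{Tr}\Lambda^0$. The symmetry of the system gives

$$\pi=(d^0)^THd^0+\operatorname{Tr}(\Lambda^0X\Lambda^0),\qquad \nabla f^Td=-\pi+\rho\tau. \tag{5.1}$$

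Consequently, formulas (3.10) and (3.13) of [15] amount to the choice

$$\rho=(1-\xi)\min\{\|d^0\|,\ \pi/\tau_+\}, \tag{5.2}$$

where $\tau_+=\max\{\tau,0\}$ and $\pi/0=\infty$. In particular, $\nabla f^Td\le-\xi\pi$. The step size is the first $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(x+td)\le f(x)+\alpha t\nabla f^Td,\qquad X(x+td)\succ0 .$$

The algorithm stops at a KKT point if $d^0=0$, so we consider infinite runs.

**Lemma 5.1** *Suppose that $aI\preceq H_k\preceq bI$ with $a>0$, and that $\bar x$ is a nondegenerate accumulation point. Then $\bar x$ is stationary, with a unique multiplier $\Lambda^*$. For the iterates in a neighborhood of $\bar x$, the step sizes are bounded away from zero, $\sum\pi_k<\infty$, and*

$$d=O(\|d^0\|),\quad \|d^0\|^2=O(\pi),\quad \pi=O(\rho),\quad \Lambda-\Lambda^0=O(\rho), \tag{5.3}$$

$$(d^0,\Lambda^0-\Lambda^*)=O(\|x-\bar x\|),\qquad (d^0_{k+1},\Lambda^0_{k+1}-\Lambda^0_k)=O(\|d^0_k\|). \tag{5.4}$$

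*Proof* A solution of the homogeneous system at $\bar x$ satisfies $d^THd+\operatorname{Tr}(\Lambda X\Lambda)=0$. Thus $d=0$, and nondegeneracy gives $\Lambda=0$. By compactness, the coefficient operators have uniformly bounded inverses near $\bar x$. Together with (5.1), (5.2) and $\pi\le\|\nabla f\|\|d^0\|$, this proves (5.3).

Next,

$$X(x+td)=(I-\tfrac t2\Lambda)X(I-\tfrac t2\Lambda)+t\rho I-\tfrac{t^2}4\Lambda X\Lambda ,$$

and $\operatorname{Tr}(\Lambda X\Lambda)\le2\pi+O(\rho^2)=O(\rho)$. Also $\|d\|^2=O(\pi)$. Hence both line search tests hold for all $t$ below a fixed positive number.

The values $f(x^k)$ decrease to $f(\bar x)$, so $\sum t_k\pi_k<\infty$. Thus $\sum\pi_k<\infty$ over the iterates near $\bar x$. Passing to the limit in (2.1) and (5.1) shows that $\bar x$ is stationary. Nondegeneracy makes its multiplier unique.

Finally, $(0,\Lambda^*)$ solves the undeflected system at $x$ up to a residual $O(\|x-\bar x\|)$. Likewise, $(0,\Lambda^0_k)$ solves it at $x^{k+1}$ up to $O(\|d^0_k\|)$. This gives (5.4). ∎

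Choose an orthonormal basis in which $X(\bar x)=\operatorname{diag}(\bar A,0)$ with $\bar A\succ0$. Then $\Lambda^*=\operatorname{diag}(0,\Gamma^*)$. Split the identity into the corresponding column blocks $(P\ \ F)$, and define, near $\bar x$,

$$A=P^TXP,\qquad N=F-PA^{-1}P^TXF,\qquad S=N^TXN,\qquad \Gamma=F^T\Lambda^0F.$$

Thus $S$ is the Schur complement of $A$ in $X$, and $XN=FS$. As $x\to\bar x$, we have $N\to F$, $S\to0$, $\Gamma\to\Gamma^*$ and $\rho\to0$. The symbol $o(\cdot)$ refers to this limit.

**Lemma 5.2** *Under the assumptions of Lemma 5.1, at each iterate near $\bar x$ there is a matrix $\Omega\succeq0$ with*

$$\Omega=O(\|d^0\|^2),\qquad \langle\Gamma^2,S\rangle+4\operatorname{Tr}\Omega\le\pi+o(\rho), \tag{5.5}$$

*and with the following property. Let $q:\mathbb R\to[0,4]$ vanish near zero and have a Lipschitz square root. Put $Q=q(\Gamma)$ and $\Phi=\langle Q,S\rangle$. Then $0\le\Phi=O(\pi)$, and*

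$$\Phi_{k+1}-\Phi_k=t\big[\rho\operatorname{Tr}Q-\langle\Gamma Q,S\rangle-t\langle Q,\Omega\rangle\big]+o(\rho), \tag{5.6}$$

*where the right-hand side is evaluated at iteration $k$.*

*Proof* Put $T=Jd=\rho I-X\circ\Lambda$, $V=N^TTP$ and $\Omega=VA^{-1}V^T$. Then $\Omega=O(\|d^0\|^2)$. Since $X=XPA^{-1}P^TX+FSF^T$, (5.1) gives

$$\|\Lambda^0XPA^{-1/2}\|^2+\|\Lambda^0FS^{1/2}\|^2\le\pi. \tag{5.7}$$

The second term is at least $\langle\Gamma^2,S\rangle$. It also shows that $SF^T\Lambda^0=o(\sqrt\pi)$. Therefore

$$V=-\tfrac12N^T\Lambda^0XP-\tfrac12SF^T\Lambda^0P+O(\rho)=-\tfrac12N^T\Lambda^0XP+o(\sqrt\rho),$$

and (5.5) follows from (5.7).

Both $q(\lambda)$ and $q(\lambda)^2$ are $O(\lambda^2)$. Hence $\Phi=O(\pi)$ and $QS^{1/2}=O(\sqrt\pi)$. The Schur complement of $X+tT$ is

$$S_{k+1}=S+tN^TTN-t^2V(A+tP^TTP)^{-1}V^T=S+tN^TTN-t^2\Omega+o(\rho).$$

Using $XN=FS$, we obtain

$$\langle Q,N^TTN\rangle=\rho\operatorname{Tr}Q-\operatorname{Tr}(QSF^T\Lambda^0N)+o(\rho).$$

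Replacing $N$ by $F$ in the last trace changes it by at most

$$\|N-F\|\,\|QS^{1/2}\|\,\|S^{1/2}F^T\Lambda^0\|=o(\rho).$$

So $\langle Q_k,S_{k+1}\rangle-\Phi_k$ equals the right-hand side of (5.6). In particular, $\langle Q_k,S_{k+1}\rangle=O(\rho)$.

It remains to replace $Q_k$ by $Q_{k+1}$. A Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm. By (5.4), therefore,

$$\|S_{k+1}^{1/2}(Q_{k+1}^{1/2}-Q_k^{1/2})\|=o(\sqrt\rho).$$

Since $\|S_{k+1}^{1/2}Q_k^{1/2}\|=O(\sqrt\rho)$, the replacement costs $o(\rho)$. ∎

**Theorem 5.1** *Suppose that $aI\preceq H_k\preceq bI$ with $a>0$. If the multiplier of a nondegenerate accumulation point $\bar x$ of Algorithm A satisfies $\operatorname{Tr}\Lambda^*<4(1-\xi)/\xi$, then $\bar x$ is a KKT point.*

*Proof* Suppose that $\Gamma^*$ has a negative eigenvalue. We will show that $\pi_k$ must grow near $\bar x$.

Put $c=\max\{\operatorname{Tr}\Lambda^*,0\}<4$. By hypothesis, we can choose $c'>c$ with $c'/(1-\xi)<4+c$. Choose $q$ as in Lemma 5.2 such that

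- $q(\lambda)\le\lambda$ for $\lambda>0$;
- $q=4$ at the negative eigenvalues of $\Gamma^*$;
- $q(\lambda)=\min\{\lambda,4\}$ at its positive eigenvalues.

Then $\lambda q(\lambda)\le\lambda^2$ and $\operatorname{Tr}q(\Gamma^*)\ge4+c$. Let $\Phi$ correspond to $q$, and let $\Phi^-$ correspond to $q\cdot1_{(-\infty,0)}$.

By (5.5), the bracket in (5.6) is at least $(4+c)\rho-\pi+o(\rho)$ for $\Phi$. For $\Phi^-$, it is at least $4\rho-O(\|d^0\|^2)+o(\rho)$. Hence there are $c_1,c_2>0$ such that, near $\bar x$:

(i) if $\pi_k\le c'\rho_k/(1-\xi)$, then $\Phi_{k+1}\ge\Phi_k+c_1\pi_k$;

(ii) if $\|d_k^0\|^2\le c_2\pi_k$, then $\Phi^-_{k+1}\ge\Phi^-_k+c_1\pi_k$.

Both $\Phi$ and $\Phi^-$ are nonnegative and $O(\pi)$. Thus there is $c_3\in(0,1)$ such that, if the same one of these two hypotheses holds at $k=i,\dots,i+l-1$, then

$$\pi_{i+l}\ge c_3(1+c_3)^{l-1}\pi_i. \tag{5.8}$$

Fix $n_0$ with $c_3^2(1+c_3)^{n_0-1}\ge4$. We claim that, if $x^j$ is close enough to $\bar x$, then $\pi_{j'}\ge4\pi_j$ for some $j'\in(j,j+2n_0]$. By (5.4), all iterates in this window stay close to $\bar x$.

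If the hypothesis of (i) holds at the first $n_0$ indices, the claim follows from (5.8). Otherwise, let $i$ be the first index at which it fails. Then $\pi_i\ge c_3\pi_j$. Since $\tau_i<c'$, (5.2) forces $\|d_i^0\|<\pi_i/c'$. By (5.4), $\|d^0_{i+l}\|=O(\pi_i)$ for $l\le n_0$.

When $\pi_i$ is small, the inequality $\pi_{i+l}\ge c_3\pi_i$ therefore implies the hypothesis of (ii) at $i+l$. Induction using (5.8) shows that this hypothesis holds for all $l<n_0$. Hence $\pi_{i+n_0}\ge4\pi_j$, which proves the claim.

Now take $j_0$ large with $x^{j_0}$ close to $\bar x$. Let $j_{l+1}$ be the first index after $j_l$ at which $\pi\ge4\pi_{j_l}$. As long as the claim applies, (5.3) gives

$$\|x^{j_{l+1}}-x^{j_0}\|=O\Big(\sum_{i\le l}\sqrt{\pi_{j_i}}\Big)=O(\sqrt{\pi_{j_l}}).$$

This is uniformly small, because $\pi_k\to0$ near $\bar x$. So the claim applies for every $l$, and $\pi_{j_l}\ge4^l\pi_{j_0}$. This contradicts Lemma 5.1. ∎

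The next theorem shows that the constant cannot be increased.

**Theorem 5.2** *Let $b>0$ and $c>4(1-\xi)/\xi$. There are a linear semidefinite program with bounded level sets and a nonempty open set of strictly feasible starting points with the following property. For every choice of matrices $0\prec H_k\preceq bI$, Algorithm A converges R-linearly to a nondegenerate stationary point that is not optimal. The trace of its multiplier is less than $c$.*

*Proof* **The example.** Choose $K$ so large that $h_+=4+b/K^2$ admits a number $\theta$ with

$$\frac{1-\xi}{4\xi c}<\theta<\frac1{h_+^2}.$$

Put

$$\theta_0=\frac{1-\xi}{ch_+},\qquad \theta_1=(1-\xi)\Big(\theta+\frac1{4c}\Big)<\theta .$$

Choose an integer $\nu$ so large that $\lambda=c/\nu$ satisfies $\lambda\le1$ and $\lambda\theta\le\theta_0$. For a small $\omega>0$, set

$$\gamma=\tfrac12\lambda\omega^2,\qquad C=\operatorname{diag}(-\gamma,\lambda I_\nu),\qquad v=K(e_0+\omega e_1),$$

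where the coordinates of $\mathbb R^{\nu+1}$ are numbered from zero. In the variables $(u,Z)\in\mathbb R\times\mathcal S^{\nu+1}$, consider

$$\min\ \langle C,Z\rangle\quad\text{s.t.}\quad \begin{pmatrix}1&uv^T&0\\ uv&Z&0\\0&0&1-Z_{00}\end{pmatrix}\succeq0. \tag{5.9}$$

The level sets are bounded, and the optimal value is $-\gamma$. The origin has value zero. It is a nondegenerate stationary point with multiplier $\Lambda^*=\operatorname{diag}(0,C,0)$, whose trace is $c-\gamma$.

For $u\neq0$, put

$$S=Z-u^2vv^T,\qquad U=(2\gamma Ku)^2,\qquad W=S/U .$$

Let $W_+$ be the lower right $\nu\times\nu$ block of $W$, and let $w_0=(1+\sqrt{\theta/\lambda})^2/(8\theta_0)$. We show that the nonempty open set

$$\mathcal R=\{0<|u|<u_0,\quad W\succ0,\quad W_{00}<w_0+1,\quad \lambda W_+\prec\theta I\}$$

is invariant, provided first $\omega$ and then $u_0$ are chosen small enough.

**The direction.** Since $J$ is injective, the system at the origin is nonsingular even for positive semidefinite $H$. Indeed, a homogeneous solution has $X\Lambda=0$, hence $Jd=0$, and then $d=0$ and $\Lambda=0$. On $\mathcal R$ we have $Z=O(u^2)$. Therefore $d^0$ and $\Lambda^0-\Lambda^*$ are $O(u)$, uniformly for $0\preceq H\preceq bI$.

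Write $d^0=(d_u,D)$. Let $p$ be the block of $\Lambda^0$ in the position of $uv$ in (5.9). The equation $Jd^0=-X\circ\Lambda^0$ gives

$$p=-2d_uv-uCv+O(u^2),$$

$$D=-\tfrac u2(vp^T+pv^T)-C\circ Z+O(u^3)=2ud_uvv^T-C\circ S+O(u^3).$$

The $u$-component of the first equation in (2.1) is $H_{11}d_u=2v^Tp+O(u^2)$. Put $h=4(1+\omega^2)+H_{11}/K^2$. Since $v^TCv=\gamma K^2$, we get

$$d_u=-\frac{2\gamma u}h+O(u^2),\qquad \pi=-\langle C,D\rangle=\frac Uh+\operatorname{Tr}(CSC)+O(u^3). \tag{5.10}$$

Thus $\pi=o(\|d^0\|)$, and (5.2) gives $\rho=(1-\xi)\pi/\tau$ with $\tau=c-\gamma+O(u)$. The deflection changes $d_u$ and the multiplier by $O(u^2)$, so it adds $\rho I+O(u^3)$ to $D$. A step of size $t$ therefore produces

$$S(t)=S+t(\rho I-C\circ S)-t^2d_u^2vv^T+t\,O(u^3).$$

Choose $u_0$, depending on $\omega$, so that all remainders are at most $\omega$ after division by $U$. Put $C_0=\operatorname{diag}(0,\lambda I_\nu)$ and $\varrho=\rho/U$. Then

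$$W(t)=W+t(\varrho I-C_0\circ W)-t^2h^{-2}e_0e_0^T+t\,O(\omega), \tag{5.11}$$

$$\varrho=\frac{1-\xi}c\Big(\frac1h+\lambda^2\operatorname{Tr}W_+\Big)+O(\omega),$$

with constants independent of $\omega$. Since $4\le h\le h_++4\omega^2$ and $\lambda^2\operatorname{Tr}W_+\le c\theta$, it follows that

$$\theta_0-O(\omega)\le\varrho\le\theta_1+O(\omega). \tag{5.12}$$

**The line search.** The objective is linear and $1-Z_{00}$ stays close to one. A step is therefore accepted exactly when $W(t)\succ0$. Put $M=I-tC_0/2$. Since $C_0WC_0\preceq\theta_0I$, (5.11) and (5.12) give

$$W(t)\succeq MWM+\tfrac12t\theta_0I-\tfrac1{16}t^2e_0e_0^T. \tag{5.13}$$

Every $t<8\theta_0$ is thus acceptable, so the step sizes are bounded away from zero.

If $W_{00}\ge w_0$, the unit step is accepted. To see this, test (5.13) on a unit vector $z$. If $z_0^2<8\theta_0$, the last two terms have a positive sum. Otherwise,

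$$\|W^{1/2}Mz\|\ge|z_0|\sqrt{W_{00}}-\sqrt{\theta/\lambda}\ge1 .$$

**Invariance.** By (5.11) and (5.12),

$$\lambda W_+(t)=(1-t\lambda)\lambda W_++t\lambda\big(\varrho I+O(\omega)\big)\prec\theta I,$$

$$W_{00}(t)=W_{00}+t\big(\varrho-th^{-2}+O(\omega)\big).$$

If $W_{00}\ge w_0$, then $t=1$, and $W_{00}$ decreases because $\theta_1<h_+^{-2}$. If $W_{00}<w_0$, it increases by less than one. Finally, (5.10) shows that $u$ keeps its sign and that $|u|$ contracts by a fixed factor. Hence $\mathcal R$ is invariant, and the iterates converge R-linearly to the origin. ∎

**Remark 5.1** On a linear problem, the damped BFGS update used in [15] never increases $H_k$, so Theorem 5.2 covers it. Deleting the last row and column of (5.9) does not affect the iteration estimates. The resulting problem is unbounded, and every feasible point is nondegenerate, as required in [15].

**Remark 5.2** Herskovits [12] caps $\rho$ by $\varphi\|d^0\|^2$, with $\varphi>0$, instead of $(1-\xi)\|d^0\|$. Using this cap in Algorithm A does not prevent failure. Take $K=1$ and $c$ so large that $\theta<\min\{1,\varphi\}h_+^{-2}$ is possible. By (5.10), the cap is then inactive on $\mathcal R$.

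## 6 Concluding remarks

With the classical deflection rule, straight steps can lose more distance to a curved boundary than the deflection restores. For affine constraints and the identity as multiplier estimate, Theorems 5.1 and 5.2 give the threshold above which this can create a false limit. We have not settled the case of equality.

Algorithm B uses linear systems of the same form and retains feasibility and descent. It attains the optimal first-order rate on nonconvex problems and the short-step interior point bound on linear ones. It needs neither nondegeneracy nor strict complementarity.

We have not treated equality constraints or run numerical experiments. It remains open whether the cross term $\sqrt{m\kappa}$ in (4.5) can be removed, and whether accelerated convex rates can be obtained in the same additive form.

## References

1. Arahata, S, Okuno, T, Takeda, A: Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems. *Comput. Optim. Appl.* **86**, 555-598 (2023)
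2. Aroztegui, M, Herskovits, J, Roche, JR, Bazán, E: A feasible direction interior point algorithm for nonlinear semidefinite programming. *Struct. Multidiscip. Optim.* **50**, 1019-1035 (2014)
3. Auslender, A, Shefi, R, Teboulle, M: A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim.* **20**, 3232-3259 (2010)
4. Bao, C, Ding, C, Feng, F, Li, J: Stratification for nonlinear semidefinite programming. arXiv:2601.08362 (2026)
5. Barnes, ER, Chopra, S, Jensen, DL: A polynomial time version of the affine scaling algorithm. Working paper, New York University (1988)
6. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points I. *Math. Program.* **184**, 71-120 (2020)
7. Correa, R, Ramírez, H: A global algorithm for nonlinear semidefinite programming. *SIAM J. Optim.* **15**, 303-318 (2004)
8. de Klerk, E: *Aspects of Semidefinite Programming*. Kluwer Academic, Dordrecht (2002)
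9. Dvurechensky, P, Staudigl, M: Hessian barrier algorithms for non-convex conic optimization. *Math. Program.* **209**, 171-229 (2025)
10. Feng, F, Ding, C, Li, X: A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814 (2024)
11. Haeser, G, Liu, H, Ye, Y: Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Math. Program.* **178**, 263-299 (2019)
12. Herskovits, J: Feasible direction interior-point technique for nonlinear optimization. *J. Optim. Theory Appl.* **99**, 121-146 (1998)
13. Hinder, O, Ye, Y: Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. *Math. Oper. Res.* **49**, 2402-2424 (2024)
14. Kočvara, M, Stingl, M: PENNON: a code for convex nonlinear and semidefinite programming. *Optim. Methods Softw.* **18**, 317-333 (2003)
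15. Li, JL, Yang, ZP, Jian, JB: A globally convergent QP-free algorithm for nonlinear semidefinite programming. *J. Inequal. Appl.* **2017**, 145 (2017)
16. Muramatsu, M: Affine scaling algorithm fails for semidefinite programming. *Math. Program.* **83**, 393-406 (1998)
17. Nesterov, Y, Nemirovskii, A: *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia (1994)
18. Panier, ER, Tits, AL, Herskovits, JN: A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization. *SIAM J. Control Optim.* **26**, 788-811 (1988)
19. Yamakawa, Y, Okuno, T: A stabilized sequential quadratic semidefinite programming method for degenerate nonlinear semidefinite programs. arXiv:1909.13544 (2019)
20. Yamashita, H, Yabe, H, Harada, K: A primal-dual interior point method for nonlinear semidefinite programming. *Math. Program.* **135**, 89-121 (2012)
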